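# A polynomial-time approximation scheme for reduced periodic timetabling with fixed period on networks of bounded genus

Claude

*Autonomous unpublished manuscript*

**Abstract**

The quality of a periodic timetable is measured by its weighted slack, the time that passengers spend beyond the unavoidable minimum. In the reduced periodic event scheduling problem every timetable is feasible, but minimizing the slack is NP-hard already for planar networks and period time 3. For a fixed period time, the problem is known to be polynomial on networks of bounded treewidth. We show that, at an arbitrarily small relative error, bounded treewidth can be replaced by planarity. For every fixed period time, fixed genus and fixed ε > 0, a timetable with at most 1 + ε times the minimum weighted slack can be computed in deterministic polynomial time. Weights and lower bounds are arbitrary, and activities of fixed duration are allowed. The degree of the polynomial depends on the three constants. The proof confines the slack of a near-optimal timetable to a set of activities whose weight exceeds the optimum by only a logarithmic factor. Unless P = NP, the scheme cannot be made fully polynomial, and it extends neither to arbitrary upper bounds nor to instances where only the line network is planar.

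**Keywords** Periodic event scheduling problem · Periodic timetabling · Approximation scheme · Planar graphs · Treewidth

**Mathematics Subject Classification** 68W25 · 90B35 · 90C35 · 05C10

## 1 Introduction

Most public transport services repeat after a period time $T$, for instance every hour. Their timetables are commonly optimized with the *periodic event scheduling problem* (PESP) of Serafini and Ukovich (1989). Arrivals and departures are the vertices (*events*) of a directed graph. Each arc (*activity*) has a minimum duration, a maximum duration and a weight. The task is to assign times modulo $T$ to the events so that the weighted excess over the minimum durations, the *weighted slack*, is as small as possible.

If driving and dwelling times are prescribed, only the transfers remain to be coordinated, and these have no effective upper bounds. This is the *reduced* PESP (Pätzold & Schöbel, 2016). It is NP-hard for each fixed $T\ge3$ (Nachtigall, 1993). Lindner and Reisch (2022) asked which structure of the network makes PESP tractable. They gave a dynamic program that is polynomial for fixed $T$ and bounded treewidth. They also found that the smallest instance of the benchmark library PESPlib has treewidth above 50, and they pointed to planarity as a typical feature of line networks. This raises the question of what topological structure can achieve when the treewidth is large.

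The layering method of Baker (1994) solves planar instances up to an additive error of $\varepsilon T$ times the total weight. This says little when the heavily used transfers can be synchronized well, since the optimum is then far smaller than the total weight. The best relative guarantee known to us comes from linear equations modulo $T$. Alev and Lau (2017) approximate the violated equations within a constant factor on graphs excluding a minor, and this approach gives a factor $O(T)$ for the slack. For $T=2$, planar instances can be solved exactly by the matching method of Hadlock (1975).

We prove that, for fixed $T$, the reduced PESP has a polynomial-time approximation scheme (PTAS) on planar networks, and more generally on networks of fixed genus. The precise statement is Theorem 2.3 in Sect. 2. In Sect. 3, we interpret slack vectors as flows modulo $T$ in the dual graph. Section 4 examines the hypotheses of the theorem.

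The core of the paper is Sect. 5. We construct a light set of activities outside of which the slack may be set to zero. In Sect. 6, this reduces the problem to logarithmic treewidth, where the dynamic program of Lindner and Reisch is still polynomial.

The outline follows the spanner framework of Klein (2008), which has led to schemes for planar Steiner tree (Borradaile et al., 2009), Steiner forest (Bateni et al., 2011) and multiway cut (Bateni et al., 2012). These schemes replace substantial parts of a solution by nearly shortest paths. That step is not available here. An arc of weight $w$ costs $w\alpha$ when it carries $\alpha$ units forwards, and $w(T-\alpha)$ when it carries them backwards, so two paths of equal length can differ in cost by a factor of $T-1$. We therefore use lengths only to pay for small corrections. The solution itself is cut into pieces of bounded complexity, and each piece is exchanged for an equivalent one from a precomputed catalogue.

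Several ingredients are borrowed. We use the clustering theorem of Bateni et al. (2011), and we adapt the tree splitting of Borchers and Du (1997), the strips of Klein (2006) and the surface cutting of Borradaile et al. (2014). Storing optimal small networks on every length scale resembles the banyans of Rao and Smith (1998). Le (2020), among others, has absorbed a logarithmic loss in weight by a single-exponential dynamic program.

Section 7 treats networks that arise from line plans, and Sect. 8 lists open questions.

## 2 The reduced periodic event scheduling problem

A PESP instance consists of

- a directed multigraph $G=(V,A)$ with $m$ activities,
- a period time $T\ge2$,
- integer bounds $\ell,u$ with $0\le\ell_a<T$ and $u_a\ge\ell_a$ for all $a\in A$,
- rational weights $w\ge0$.

We write $[x]_T$ for the representative of $x$ modulo $T$ in $\{0,\dots,T-1\}$, and $w(S)$ for the total weight of a set $S$ of arcs.

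**Definition 2.1** The *slack vector* $y$ of $\pi\in\mathbb Z_T^V$ is given by $y_a=[\pi_j-\pi_i-\ell_a]_T$ for $a=ij\in A$. We call $\pi$ a *timetable* if $y\le u-\ell$. Its *weighted slack* is $\sum_a w_ay_a$, and OPT is the minimum weighted slack of a timetable.

By total unimodularity, real event times would give the same optimum.

**Definition 2.2** An activity is *free* if $u_a\ge\ell_a+T-1$, and *fixed* if $u_a=\ell_a$. An instance is *reduced* if all its activities are free.

The *genus* of a network is the orientable genus of its underlying undirected graph. Planar networks have genus 0, and a network that can be drawn with $g$ crossings has genus at most $g$.

**Theorem 2.3** *Fix $T\ge2$, $g\ge0$ and $\varepsilon>0$. There is a deterministic polynomial-time algorithm for instances with period time $T$ and genus at most $g$ in which every activity is free or fixed. It either reports correctly that no timetable exists, or returns a timetable of weighted slack at most $(1+\varepsilon)\,\mathrm{OPT}$.*

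The proof is completed in Sect. 6. We first note a special case.

**Corollary 2.4** *For fixed $T$ and $g$, there is a PTAS for minimizing the weight of the violated equations in a system $\pi_j-\pi_i\equiv d_{ij} \pmod T$ whose graph has genus at most $g$.*

*Proof* Replace each equation by free activities $ij$ and $ji$ with lower bounds $[d_{ij}]_T$ and $[-d_{ij}]_T$, both carrying the weight of the equation. Their slacks add up to $0$ if the equation holds, and to $T$ otherwise. □

A fixed activity $ij$ with $i\ne j$ determines $\pi_j$ from $\pi_i$. It can be contracted, after shifting the bounds of the other activities at $j$. A fixed loop is either always or never satisfied. Free activities of weight zero can be deleted, and components can be treated separately. None of this increases the genus. For the proof of Theorem 2.3 we may thus assume that the instance is reduced, $G$ is connected, $w>0$ and $m\ge2$.

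We need two known results.

**Theorem 2.5** (Lindner & Reisch, 2022, Lemma A.3) *Given a tree decomposition of $G$ of width $t$, an optimal timetable can be computed in time $T^{t+1}$ times a polynomial in the input size.*

**Theorem 2.6** (Klein et al., 1993) *For each $g$ there is a constant $C_g$ with the following property. Given a graph $G$ of genus at most $g$ with edge weights $w\ge0$ and edge lengths $x\ge0$, one can find in polynomial time an edge set $R$ with $w(R)\le C_g\sum_a w_ax_a$ such that any two vertices in the same component of $G-R$ have $x$-distance at most $1/4$ in $G$.*

A first timetable is obtained by rounding a linear program, as in Alev and Lau (2017).

**Lemma 2.7** *For a reduced instance of genus at most $g$, one can compute in time polynomial in $T$ and the input size a timetable of weighted slack at most $C\cdot\mathrm{OPT}$, where $C=T(C_g+2)$.*

*Proof* Call a closed walk in the underlying undirected graph *inconsistent* if the oriented sum of $\ell$ along it is nonzero modulo $T$. Minimize $\sum_a w_ax_a$ over all $x\ge0$ that give every inconsistent closed walk length at least 1. These constraints can be separated by shortest path computations on $V\times\mathbb Z_T$. In any timetable, each inconsistent closed walk contains an activity with positive slack. Hence the minimum is at most OPT.

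Apply Theorem 2.6 to an optimal $x$, and choose a root in every component of $G-R$. For each event $v$, take a walk in $G$ of length at most $1/4$ from its root to $v$. Let $\pi_v$ be the oriented sum of $\ell$ along this walk. An activity $a\notin R$ with $x_a<1/2$ forms a closed walk of length less than 1 with the walks of its two ends. It therefore has slack zero. The other activities have total weight at most $(C_g+2)\,\mathrm{OPT}$. □

## 3 Slack vectors as flows

For fixed $g$, a cellular embedding of $G$ of minimum genus can be computed in polynomial time (Mohar, 1999). We may assume that this genus is $g$. The *dual* $\Gamma$ has a vertex for every face. For every activity $a$, it has an arc from the face on the left of $a$ to the face on its right. We identify this arc with $a$ and regard $w_a$ as its *length*. Walks and distances in $\Gamma$ ignore the directions of arcs.

We use the tree–cotree decomposition (Eppstein, 2003). For every spanning tree $F$ of a graph cellularly embedded with genus $g$, the arcs outside $F$ consist of a spanning tree $F^*$ of the dual and $2g$ *leftover* arcs. Moreover, $F$ and the leftover arcs form a subgraph with a single face, which is an open disc.

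Fix one such decomposition of $G$. Let $\gamma_1,\dots,\gamma_{2g}\in\{0,\pm1\}^A$ be the fundamental cycles of the leftover arcs with respect to $F$.

**Definition 3.1** A *flow* is a vector $z\in\mathbb Z_T^A$. Its *boundary* $\partial z\in\mathbb Z_T^{V(\Gamma)}$ records inflow minus outflow at each vertex of $\Gamma$. Its *signature* and its *cost* are

$$\sigma(z)=(\gamma_1^tz,\dots,\gamma_{2g}^tz)\in\mathbb Z_T^{2g},\qquad c(z)=\sum_{a\in A}w_a[z_a]_T .$$

Two flows are *equivalent*, written $z\sim z'$, if they have the same boundary and the same signature.

We regard the support of a flow as a subgraph of $\Gamma$. Clearly,

$$w(\operatorname{supp}z)\le c(z)\le T\,w(\operatorname{supp}z),\qquad c(z+z')\le c(z)+c(z'). \tag{1}$$

**Lemma 3.2** *We have $z\sim0$ if and only if there is $p\in\mathbb Z_T^V$ with $z_{ij}=p_j-p_i$ for all $ij\in A$. In particular, the slack vectors of a reduced instance are exactly the flows equivalent to $-\ell$.*

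*Proof* A vector of potential differences sums to zero along every closed walk of $G$. This applies to the face boundaries and to the cycles $\gamma_i$, so its boundary and signature vanish.

Conversely, let $z\sim0$. After subtracting potential differences, we may assume that $z$ vanishes on $F$. As $\sigma(z)=0$, it also vanishes on the leftover arcs. So $z$ is a flow without boundary on the tree $F^*$, and hence $z=0$. □

The next lemma is a form of the spanning tree structure of optimal timetables (Nachtigall, 1998).

**Lemma 3.3** *For every flow $z$ there is $z'\sim z$ with $c(z')\le c(z)$ and $\operatorname{supp}z'\subseteq\operatorname{supp}z$ such that $\operatorname{supp}z'$ becomes a forest in $\Gamma$ after deleting at most $2g$ arcs.*

*Proof* Suppose that the subgraph $(V,A\setminus\operatorname{supp}z)$ of $G$ has a component with vertex set $U\ne V$. Let $d\in\{0,\pm1\}^A$ be the vector of potential differences of the indicator function of $U$. Then $d\neq0$ and $\operatorname{supp}d\subseteq\operatorname{supp}z$. Changing the sign of $d$ if necessary, we have $w^td\le0$.

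Let $t$ be the least positive integer such that $[z_a]_T+td_a\in\{0,T\}$ for some $a\in\operatorname{supp}d$. The flow $z+td$ is equivalent to $z$, has smaller support, and costs at most $c(z)+t\,w^td\le c(z)$.

Repeat this until the arcs with value zero contain a spanning tree of $G$. The tree–cotree decomposition for this spanning tree gives the claim. □

## 4 Hardness results

This section examines the hypotheses of Theorem 2.3 and is not needed for its proof. The first result adapts the coloring reductions of Odijk (1994) and Nachtigall (1993).

**Theorem 4.1** *Let $T$ be a fixed multiple of 3, and assume $\mathrm P\ne\mathrm{NP}$.*

1. *Planar reduced instances with unit weights admit neither an exact polynomial-time algorithm nor a fully polynomial-time approximation scheme.*
2. *Planar instances with arbitrary upper bounds cannot be approximated within any factor in polynomial time. This holds even if the non-free activities form a forest, so that a timetable exists.*

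*Proof* It is NP-complete to decide whether a planar graph $H$ is 3-colorable (Garey et al., 1976). A 3-coloring exists if and only if some $\pi$ satisfies $[\pi_j-\pi_i]_T\in[T/3,2T/3]$ for all edges $ij$. Indeed, such a $\pi$ gives the coloring $\lfloor 3[\pi_i]_T/T\rfloor$, and a coloring with $0,1,2$ gives such a $\pi$ after multiplication by $T/3$.

1. Replace each edge by two antiparallel free activities with lower bound $T/3$ and weight 1. Their slacks add up to $T/3$ if the above condition holds for the edge, and to $4T/3$ otherwise. So $\mathrm{OPT}=|E(H)|T/3$ if and only if $H$ is 3-colorable. All objective values are polynomially bounded integers, so a fully polynomial scheme would be exact.
2. Replace each edge $ij$ by a new event $e$, an activity $ie$ with bounds $[T/3,2T/3]$ and weight 0, and a free activity $ej$ with lower bound 0 and weight 1. Then $\mathrm{OPT}=0$ if and only if $H$ is 3-colorable. □

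We do not know whether $T$ has to be fixed. There is, however, a connection to the directed Steiner tree problem, which asks for a cheapest arc set connecting a root to given terminals. On planar digraphs it has a logarithmic approximation (Friggstad & Mousavi, 2023), and we are not aware of a PTAS.

**Theorem 4.2** *A PTAS for planar reduced instances with $T$ as part of the input would give a PTAS for directed Steiner tree on planar digraphs with positive integer costs.*

*Proof* Take a connected feasible instance with $r$ arcs, $p\ge 1$ terminals, costs $d_e$ of sum $\Delta$, and optimum $d^*$. For an integer $N\ge4r$, put $M=2\Delta N$ and $T=NMrp$. Replace each arc $e=uv$ by a new vertex $x$, an arc $ux$ of weight $M$ and an arc $vx$ of weight $d_e$. Let this digraph be $\Gamma$, and let $G$ be its planar dual. By Lemma 3.2, we can choose $\ell$ so that the slack vectors are the flows with boundary $1$ at each terminal, $-p$ at the root, and $0$ elsewhere.

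Such a flow has a value $\alpha_e\in\{0,\dots,T-1\}$ on $ux$ and the value $-\alpha_e$ on $vx$. If $\alpha_e>0$, these two arcs cost $M\alpha_e+d_e(T-\alpha_e)$. An optimal Steiner tree thus shows that $\mathrm{OPT}\le Td^*+Mrp\le(1+1/N)Td^*$.

A $(1+1/N)$-approximate slack vector costs at most $2T\Delta$, so $\alpha_e\le T/N$ for all $e$. Since $rT/N+p<T$, the boundary conditions for $\alpha$ hold over the integers. Hence the arcs with $\alpha_e>0$ connect the root to all terminals. Their cost is at most $d^*(1+1/N)^2/(1-1/N)$. □

## 5 Confining the slack

From now on, $T$, $g$ and a rational $\varepsilon\in(0,1/10]$ are constants, on which the $O$-notation may depend. Put

$$q=\lceil T/\varepsilon\rceil,\qquad k=2^q+1,\qquad \delta=\frac{\varepsilon}{4kT}.$$

Let $y^0$ be the slack vector from Lemma 2.7, and let $W=c(y^0)$. Then $\mathrm{OPT}\le W\le C\cdot\mathrm{OPT}$. If $W=0$, we are done, so assume $W>0$.

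**Theorem 5.1** *One can compute in polynomial time a list of subsets of $A$, each of weight $O(W\log m)$, such that one of them contains the support of a slack vector of cost at most $(1+6\varepsilon)\,\mathrm{OPT}$.*

### 5.1 Bundles and pieces

**Definition 5.2** A *strand* is a walk in $\Gamma$, possibly without arcs, together with a value $\alpha\in\mathbb Z_T$. Its flow sends $\alpha$ along the walk. Its *price* is obtained by charging $w_a[\alpha]_T$ for each forward traversal of an arc $a$, and $w_a[-\alpha]_T$ for each backward traversal. A *bundle* is a finite family of strands. Its flow and its price are the respective sums.

By (1), the flow of a bundle costs at most the price of the bundle. We apply the terms boundary, signature and equivalent to bundles through their flows.

The *type* of a strand consists of its first vertex, last vertex, value and signature. Strands of the same type are equivalent. There are polynomially many types, and a cheapest strand of each type is found by a shortest path computation on $V(\Gamma)\times\mathbb Z_T^{2g}$. Fix one cheapest strand of each type that occurs, and call a bundle of these strands *canonical*. We obtain the following.

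**Lemma 5.3** *Every bundle is equivalent to a canonical bundle with the same number of strands and no larger price. For constant $s$, the canonical bundles with at most $s$ strands can be listed in polynomial time.*

The analysis uses bundles that have the shape of a tree.

**Definition 5.4** A *piece* is a tree with at least one edge whose nodes are mapped to vertices of $\Gamma$, not necessarily injectively. Each edge carries a strand between the images of its two nodes. At every node that is not a leaf, the incoming and outgoing values must balance. The images of the leaves are the *ends* of the piece. A *$k$-piece* is a piece with at most $k$ leaves in which all values are nonzero.

The boundary of a piece is supported on its ends. In a $k$-piece, the total length of the walks is at most the price. After suppressing nodes of degree two, a $k$-piece is a bundle of at most $2k$ strands.

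**Lemma 5.5** *Let $z$ be a flow whose support becomes a forest after deleting at most $2g$ arcs. Then $z$ is the sum of the flows of $k$-pieces of total price at most $(1+2\varepsilon)c(z)$, each lying in one component of $\operatorname{supp}z$. All but at most $14g$ of them have all their ends in $\operatorname{supp}\partial z$.*

*Proof* Make each of the deleted arcs a piece on its own, and let $\bar z$ be the remaining flow. The boundaries of $z$ and $\bar z$ agree except at no more than $4g$ *special* vertices.

Consider a component $\tau$ of the forest $\operatorname{supp}\bar z$. At each vertex of $\tau$ where $\partial\bar z\ne0$, attach a new leaf by a strand without arcs, with the value that restores balance. This includes all leaves of $\tau$. We obtain a piece whose leaves correspond bijectively to these vertices. Suppress the nodes of degree two, and expand the nodes of degree above three by strands without arcs. Root the tree at a leaf. Every inner node now has a left and a right child.

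For an inner node $v$, let $R_v$ be the path that goes to the right child of $v$ and then to left children until it reaches a leaf. These paths are edge-disjoint. Hence they end in distinct leaves, and the corresponding walks have total length at most $w(\tau)$. So there is a residue modulo $q$ such that the inner nodes $v$ whose depth has this residue satisfy

$$\sum_v \operatorname{length}(R_v)\le w(\tau)/q .$$

Cut the tree at each of these nodes $v$, separating the parent edge from the two child edges. To each of the two copies of $v$, attach a new leaf by a strand along the walk of $R_v$, with the value that restores balance. The two values are opposite, so the total flow is unchanged. Each part has at most $2^q+1=k$ leaves. The price grows by at most $2Tw(\tau)/q\le2\varepsilon w(\tau)$. By (1), this sums to at most $2\varepsilon c(z)$ over all $\tau$.

Finally, delete the edges of value zero and the nodes that become isolated. This creates no new leaves, since a balanced node cannot have exactly one edge of nonzero value. Each leaf of the uncut tree has given rise to at most three leaves. Thus at most $12g$ of these pieces have a special end. □

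### 5.2 Clusters

We next arrange that the ends of almost every piece lie on a single light tree.

**Theorem 5.6** (Bateni et al., 2011) *Given a graph with edge lengths $w\ge0$ and vertex potentials $\varphi\ge0$, one can compute in polynomial time a subgraph $Z$ with $w(Z)\le2\sum_v\varphi_v$ and the following property. For every subgraph $H$ there is a set of marked vertices, of total potential at most $w(H)$, such that any two unmarked vertices connected in $H$ are connected in $Z$.*

Contract each component $K$ of $\operatorname{supp}y^0$ in $\Gamma$ to a vertex of potential $Tw(K)/\varepsilon$. Give all other vertices potential zero, and compute $Z$. In $\Gamma$, consider the components of $Z\cup\operatorname{supp}y^0$ that contain an arc of $\operatorname{supp}y^0$ and have at least two vertices. Choose a spanning tree $Q$ in each, and call these trees *clusters*. Then

$$\sum_Q w(Q)\le(1+2T/\varepsilon)\,W. \tag{2}$$

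**Lemma 5.7** *There are a flow $y^1$ supported on $\operatorname{supp}y^0$ and a family of $k$-pieces such that*

1. *$y^1$ and the flows of the pieces add up to a slack vector,*
2. *$c(y^1)\le\varepsilon\,\mathrm{OPT}$, and the pieces have total price at most $(1+\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}$,*
3. *with at most $14g$ exceptions, each piece has all its ends on one cluster.*

*Proof* Let $y^*$ be an optimal slack vector. Apply Theorem 5.6 with the image of $\operatorname{supp}y^*$ as $H$. The marked components of $\operatorname{supp}y^0$ have total weight at most $\varepsilon\,\mathrm{OPT}/T$. Let $y^1$ be the restriction of $y^0$ to these components. By (1), both $y^1$ and $-y^1$ cost at most $\varepsilon\,\mathrm{OPT}$. So $z=y^*-y^1$ costs at most $(1+\varepsilon)\,\mathrm{OPT}$.

Since $\partial y^*=\partial y^0$, we have $\partial z=\partial(y^0-y^1)$. Thus each vertex of $\operatorname{supp}\partial z$ lies in an unmarked component of $\operatorname{supp}y^0$, and this component has at least two vertices. If two vertices of $\operatorname{supp}\partial z$ are connected in $\operatorname{supp}z$, then their images are connected in $H$, and hence in $Z$. They therefore lie on the same cluster.

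Apply Lemma 3.3 to $z$, which preserves the boundary and does not enlarge the support. Then apply Lemma 5.5. □

### 5.3 Strips

A cluster may contain many vertices that are close in $\Gamma$ but far apart along the cluster. There would then be too many possible sets of ends. We avoid this by cutting the surroundings of the cluster into strips.

A *disc* is a graph with positive edge lengths, drawn in a closed topological disc whose boundary is a cycle of the graph. The length of this cycle is the *perimeter*. A *chord* is a path between two distinct boundary vertices whose edges and inner vertices lie in the interior.

**Definition 5.8** A disc $\Sigma$ is a *strip* if its boundary vertices are partitioned into a *corner* $o$ and two subpaths of the boundary, the *south side* and the possibly empty *north side*, such that:

- (S) every path in $\Sigma-o$ between two south vertices is at least half as long as their distance along the south side;
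- (N) every chord between two north vertices is at least as long as their distance along the north side.

**Lemma 5.9** (cf. Klein, 2006) *By repeatedly cutting along chords, a disc of perimeter $\lambda$ can be divided in polynomial time into strips of total perimeter at most $3\lambda$.*

*Proof* We use induction on the number of edges. Let $v_1,\dots,v_r$ be the boundary vertices in cyclic order. Call a chord from $v_i$ to $v_j$, $i<j$, a *shortcut* if it is less than half as long as the boundary path $v_i\dots v_j$.

Suppose that there is no shortcut. Take $o=v_r$ and the south side $v_1\dots v_{r-1}$. A path between south vertices that avoids $o$ consists of edges of the south side and chords. So (S) holds, and the disc is a strip.

Otherwise, choose the ends $v_i,v_j$ of a shortcut with $j-i$ minimal. Let $N$ be a shortest chord between them, and let $P=v_i\dots v_j$. Cut off the disc $\Sigma$ bounded by $P\cup N$. Its corner is $v_j$, its south side is $v_i\dots v_{j-1}$, and its north side consists of the inner vertices of $N$.

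A path in $\Sigma-v_j$ between south vertices consists of edges of the south side and chords of the original disc. These chords are not shortcuts, by the minimality of $j-i$. This gives (S). A chord of $\Sigma$ violating (N) could replace a part of $N$ and would yield a shorter chord from $v_i$ to $v_j$. So $\Sigma$ is a strip.

The remaining disc has fewer edges and perimeter $\lambda-w(P)+w(N)$. As $2w(N)<w(P)$, the total perimeter is at most

$$w(P)+w(N)+3\bigl(\lambda-w(P)+w(N)\bigr)\le3\lambda. \qquad\square$$

For a cluster $Q$, let $\Gamma_Q$ consist of all arcs that lie on a walk of length at most $Tw(Q)$ starting on $Q$. This graph is connected and contains $Q$. The rotation system inherited from $\Gamma$ embeds it cellularly in a surface of genus at most $g$.

Extend $Q$ to a spanning tree of $\Gamma_Q$ by a forest of shortest paths to $Q$, and take a tree–cotree decomposition. Let $M_Q$ consist of $Q$, the at most $2g$ leftover arcs, and the forest paths from their endpoints to $Q$. Each of these arcs and paths has length at most $Tw(Q)$, so

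$$w(M_Q)\le(1+6gT)\,w(Q).$$

The graph $M_Q$ arises from the spanning tree and the leftover arcs by repeatedly removing leaves. It therefore has a single face, which is an open disc. Cutting the surface along $M_Q$ turns $\Gamma_Q$ into a disc of perimeter $2w(M_Q)$. Divide this disc by Lemma 5.9, and call the results the *strips of $Q$*. Let $B_Q\supseteq Q$ be the image of their boundaries in $\Gamma$. Writing $\lambda(\Sigma)$ for the perimeter, (2) yields

$$\sum_Q w(B_Q)\le\sum_\Sigma\lambda(\Sigma)\le6(1+6gT)\sum_Qw(Q)=O(W), \tag{3}$$

where $\Sigma$ runs over the strips of all clusters.

We say that a piece *lies in* a strip $\Sigma$ if it is the image of a piece in $\Sigma$ that has its leaves on the boundary and otherwise stays in the interior.

**Lemma 5.10** *A $k$-piece with all ends on $Q$ and price at most $Tw(Q)$ can be split into $k$-pieces with the same total flow and price, each of which uses only arcs of $B_Q$ or lies in a strip of $Q$.*

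*Proof* The walks of the piece have total length at most $Tw(Q)$, so they stay in $\Gamma_Q$. Subdivide the tree until every strand has at most one arc. Then separate all edges at every node that is mapped to a vertex of $B_Q$. Each part is a subtree of a tree with at most $k$ leaves, and hence is a $k$-piece. Its leaves are mapped to $B_Q$, and its other nodes are not.

A part that uses an arc of $B_Q$ is a single edge. Every arc or vertex of $\Gamma_Q$ outside $B_Q$ belongs to the interior of exactly one strip of $Q$, and a vertex outside $B_Q$ shares its strip with all incident arcs. So a part that uses an arc outside $B_Q$ lies in one strip. □

### 5.4 The catalogue

A *scale* of a strip $\Sigma$ is a number $b=2^i$, $i\in\mathbb Z$, with

$$W/m<b<2T\lambda(\Sigma).$$

By (3), each strip has $O(\log m)$ scales.

Fix $\Sigma$ and a scale $b$. Parametrize each side by length, and divide it into half-open intervals of length $\delta b$. In each interval that contains a vertex, declare the first vertex to be a *portal*, and assign all vertices of the interval to it. The corner is a portal assigned to itself. There are at most $\lambda(\Sigma)/(\delta b)+3$ portals.

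**Definition 5.11** A set of at most $k$ portals is *admissible* if

1. any two of its north portals are at distance at most $3b$ along the north side, and
2. any two of its portals other than $o$ are at distance at most $3b$ in $\Sigma-o$.

**Lemma 5.12** *The number of admissible sets is $O(\lambda(\Sigma)/b)$.*

*Proof* Let $X\not\subseteq\{o\}$ be admissible. Choose $x\in X\setminus\{o\}$, on the north side if possible. The north portals of $X$, if there are any, lie in the segment of the north side that extends $3b$ to either side of $x$.

The south vertices within distance $3b$ of $x$ in $\Sigma-o$ have pairwise distances at most $6b$ in $\Sigma-o$. By (S), they lie in a segment of the south side of length $12b$.

So $X$ is a subset of a set of at most $18/\delta+5$ portals that depends only on $x$. There are thus $O(\lambda(\Sigma)/b+1)$ admissible sets, and the claim follows from $b<2T\lambda(\Sigma)$. □

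**Algorithm 5.13** The list in Theorem 5.1 is computed as follows.

1. Let $S$ consist of $\operatorname{supp}y^0$, all arcs of weight at most $W/m$, and the arcs of all $B_Q$.
2. Run through all strips $\Sigma$, all their scales $b$, all admissible sets $X$, all boundaries supported on the image of $X$ in $\Gamma$, and all signatures. Find a cheapest canonical bundle with at most $3k$ strands that has this boundary and this signature. If it exists and its price is at most $2b$, add the support of its flow to $S$.
3. Put $s=2k(14g+T^{2g})$. For each canonical bundle with at most $s$ strands and price at most $2W$, output the union of $S$ and the support of its flow.

The bundles in Step 2 may use all of $\Gamma$. They need not stay in the strip.

**Lemma 5.14** *Algorithm 5.13 runs in polynomial time, and every output set has weight $O(W\log m)$.*

*Proof* The running time follows from Lemma 5.3, since $k$ and $s$ are constants. Step 1 contributes weight $O(W)$ by (3), and Step 3 contributes at most $2W$.

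In Step 2, an admissible set gives at most $T^{k+2g}$ bundles, and each adds weight at most $2b$. By Lemma 5.12, one scale of $\Sigma$ contributes $O(\lambda(\Sigma))$. Sum over the $O(\log m)$ scales and use (3). □

**Lemma 5.15** *Suppose that a $k$-piece of price $p\le T\lambda(\Sigma)$ lies in the strip $\Sigma$. Then its flow is equivalent to a flow supported on $S$ of cost at most $(1+\varepsilon)p$.*

*Proof* If $p\le W/m$, all arcs of the piece belong to $S$ by Step 1. Otherwise, there is a scale $b$ with $b/2<p\le b$. Regard the piece as drawn in $\Sigma$, and let $X$ be the set of portals assigned to its leaves.

Any two leaves are joined by a walk of length at most $b$ through the interior of $\Sigma$. If the leaves are at distinct vertices, this walk contains a chord. Each leaf is within $\delta b\le b$ of its portal along its side. This gives condition 2 of Definition 5.11, and together with (N) it gives condition 1. So $X$ is admissible.

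Let $f$ be the flow of the piece. At each leaf, add a strand along the side that moves the excess of the leaf to its portal. Let $h$ be the total flow of these strands. Their total price is at most $kT\delta b=\varepsilon b/4\le\varepsilon p/2$, and the same bound holds for $c(-h)$. The flow $h$ is supported on $B_Q\subseteq S$, where $Q$ is the cluster of $\Sigma$.

Now $f+h$ is the flow of a bundle with at most $3k$ strands and price at most $(1+\varepsilon/2)p\le2b$. Its boundary is supported on the image of $X$. By Lemma 5.3 and Step 2, there is a flow $f'\sim f+h$ supported on $S$ with $c(f')\le(1+\varepsilon/2)p$. The flow $f'-h$ has the required properties. □

### 5.5 Proof of Theorem 5.1

By Lemma 5.14, it remains to find a good slack vector in one of the output sets. Start with $y^1$ and the pieces of Lemma 5.7. Apply Lemma 5.10 to every piece that satisfies its hypotheses. The total flow and the total price $\Pi$ are unchanged, and

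$$\Pi\le(1+\varepsilon)(1+2\varepsilon)\,\mathrm{OPT}\le2W .$$

Each piece now belongs to one of three classes:

- (a) pieces that use only arcs of some $B_Q$, or lie in a strip $\Sigma$ and have price at most $T\lambda(\Sigma)$;
- (b) pieces that have all ends on a cluster $Q$ and price above $Tw(Q)$, or lie in a strip $\Sigma$ and have price above $T\lambda(\Sigma)$;
- (c) at most $14g$ further pieces.

A piece of class (a) and price $p$ has an equivalent flow on $S$ of cost at most $(1+\varepsilon)p$. This is either its own flow or the one from Lemma 5.15.

Let $f$ be the flow of a piece of class (b) and price $p$. Its boundary sums to zero and is supported on a connected subgraph of $S$ of weight less than $p/T$, namely $Q$ or the image of the boundary of $\Sigma$. A spanning tree of this subgraph carries a flow $\tilde f$ with $\partial\tilde f=\partial f$, and $c(\tilde f)\le p$ by (1).

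The signatures of $f$ and $\tilde f$ may differ. However, among any $T^{2g}$ elements of $\mathbb Z_T^{2g}$, some nonempty subfamily has sum zero, because two of the $T^{2g}+1$ partial sums coincide. Apply this to the differences $\sigma(f-\tilde f)$. As long as $T^{2g}$ pieces of class (b) remain, we can replace some of them by their flows $\tilde f$ without changing the total boundary or signature.

Fewer than $T^{2g}$ pieces of class (b) are left in the end. Together with class (c), they form a bundle of at most $s$ strands and price at most $2W$. Replace it by an equivalent canonical bundle, using Lemma 5.3. This bundle is considered in Step 3.

Let $y$ be the sum of $y^1$ and all replacements. Then $y$ is supported on one of the output sets. It is equivalent to a slack vector, and hence is one by Lemma 3.2. By (1) and $\varepsilon\le1/10$,

$$c(y)\le\varepsilon\,\mathrm{OPT}+(1+\varepsilon)\Pi\le\bigl(\varepsilon+(1+\varepsilon)^2(1+2\varepsilon)\bigr)\mathrm{OPT}\le(1+6\varepsilon)\,\mathrm{OPT}. \qquad\square$$

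## 6 The approximation scheme

We return to the event-activity network $G$.

**Algorithm 6.1** Compute $y^0$ by Lemma 2.7, and return its timetable if $W=0$. Otherwise, do the following for each set $S'$ output by Algorithm 5.13.

1. Fix all activities outside $S'$ at their lower bounds and contract them. If this is infeasible, discard $S'$. Otherwise, let $G'$ be the resulting network, whose activities are those of $S'$.
2. Put $r=\lceil CT\,w(S')/(\varepsilon W)\rceil$. Compute breadth-first layers of $G'$, ignoring directions. For $j\in\mathbb Z_r$, let $A_j$ be the set of activities that join layers $i$ and $i+1$ for some $i\equiv j \pmod r$. Delete a lightest set $A_j$.
3. Solve the remaining instance by Theorem 2.5, and extend the solution to a timetable of $G$ by undoing the contractions.

Return the best timetable found.

*Proof of Theorem 2.3* We first bound the running time. By Theorem 5.1, there are polynomially many sets $S'$, and $r=O(\log m)$.

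Each component of $G'-A_j$ lies within $r$ consecutive layers. Contract all earlier layers to one vertex, and delete all later ones. This gives a graph of genus at most $g$ and radius at most $r$ that contains the component. Such a graph has treewidth $O((g+1)r)$ (Eppstein, 2000). Hence $G'-A_j$ has treewidth $t=O(\log m)$.

A tree decomposition of width $O(t)$ can be found in time $2^{O(t)}$ times a polynomial (Robertson & Seymour, 1995). Step 3 therefore takes time $T^{O(\log m)}=m^{O(1)}$ times a polynomial in the input size.

For the quality, let $S'$ contain the support of a slack vector of cost at most $(1+6\varepsilon)\,\mathrm{OPT}$. This set is not discarded, and the optimum of $G'-A_j$ is at most $(1+6\varepsilon)\,\mathrm{OPT}$. The contracted activities have slack zero. The deleted activities are free, and they contribute at most

$$T\,w(A_j)\le\frac{T\,w(S')}{r}\le\frac{\varepsilon W}{C}\le\varepsilon\,\mathrm{OPT}.$$

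The timetable thus has weighted slack at most $(1+7\varepsilon)\,\mathrm{OPT}$. Rescaling $\varepsilon$ completes the proof. □

**Remark 6.2** Theorem 2.3 remains true if $O(\log m)$ activities have arbitrary bounds. There are only polynomially many choices for their slacks, and each choice makes these activities fixed.

## 7 Line-based networks

Lindner and Reisch (2022, Sect. 6) study event-activity networks built from a line network. Every line contributes a chain of driving and dwelling activities. At each station, a transfer activity leads from every arriving line to every other departing line.

Suppose that driving and dwelling are fixed and that transfers are free. Contracting the fixed activities and deleting the transfers of weight zero leaves a *transfer graph* with one vertex per line. Theorem 2.3 gives the following.

**Corollary 7.1** *For fixed $T$ and $g$, these instances admit a PTAS if the transfer graph has genus at most $g$.*

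The hypothesis cannot be moved from the transfer graph to the line network.

**Theorem 7.2** *Let $T$ be fixed and even. Unless $\mathrm P=\mathrm{NP}$, these instances admit no PTAS on planar line networks, even if at most two lines serve each station.*

*Proof* Given a graph $H$, draw one straight line for each vertex, in general position. Put a station at each crossing, and two terminal stations on each line beyond all its crossings. This line network is planar. Fix all driving and dwelling times to zero. At the crossing of lines $i$ and $j$, give both transfers the lower bound $T/2$. Give them weight 1 if $ij\in E(H)$, and weight 0 otherwise.

All events of line $i$ share one time $\pi_i$. The slacks of the two transfers between $i$ and $j$ add up to zero if $\pi_j-\pi_i\equiv T/2$, and to $T$ otherwise. The edges with zero slack form a bipartite graph, as each joins a time below $T/2$ to a time of at least $T/2$. Conversely, every cut of $H$ is realized by the times $0$ and $T/2$. So $\mathrm{OPT}/T$ is the minimum number of edges left uncut by a bipartition.

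This number is at most the size of a maximum cut. A PTAS would therefore give a PTAS for Max Cut, which does not exist unless $\mathrm P=\mathrm{NP}$ (Håstad, 2001). □

## 8 Conclusion

For a fixed period time, the minimum weighted slack of reduced instances can be approximated arbitrarily well on networks of fixed genus, whose treewidth is unbounded. The degree of our polynomial grows very quickly with $T$, $g$ and $1/\varepsilon$, so the algorithm is not meant for practical use.

Three questions remain. The first is whether a running time of $f(T,g,\varepsilon)$ times a polynomial of fixed degree is possible. For planar networks, the main obstacle is the logarithmic number of scales in Sect. 5.4. The second is whether the theorem extends to every proper minor-closed class, where no dual graph is available. The third is whether $T$ may be part of the input. By Theorem 4.2, a positive answer would also give a PTAS for planar directed Steiner tree.
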